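# AN INTEGRAL TEST FOR ALMOST SURE $L_1$-PREDICTION IN THE NONLINEAR AUTOREGRESSIVE MODEL

Claude

*Autonomous unpublished manuscript*

Running head: Predictability forces stability

**Abstract** In the $d$-dimensional model $X_{n+1}=F(X_n)+\sigma(X_n)\varepsilon_{n+1}$, the best $L_1$-predictor of $X_{n+1}$ is the conditional $L_1$-median $m(X_n)$. We ask for which dynamics it can be learned from one trajectory, with an error tending to 0 almost surely. No stability, contraction, mixing or moment condition is assumed. We construct a single predictor which succeeds whenever the chain has an invariant probability $\mu$ such that

$$\int\frac{\mu(dx)}{\mu(B(x,r))}<\infty\quad\text{for every } r>0.$$

Conversely, outside a negligible set of functions $F$, the success of any predictor forces the model to be stable and $\rho$-mixing. Under a mild regularity condition on the noise, it forces the integral condition itself. For Gaussian noise, the usual stability condition on $F$ is sufficient, and on the line the boundary of predictability lies at a logarithmic distance from the unit root.

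**AMS subject classification:** 62M20, 62M10, 60J05.

**Key-words and phrases:** nonlinear autoregression, $L_1$-median, strong consistency, integral test, stability.

## Introduction

Let $(X_n)_{n\ge0}$ be the $\mathbb R^d$-valued Markov chain

$$X_{n+1}=F(X_n)+\sigma(X_n)\varepsilon_{n+1},\quad n\ge0,$$

driven by independent, identically distributed errors with $L_1$-median $\alpha_0$, and put $m=F+\sigma\alpha_0$. For a stable model, Cadre and Larramendy-Valverde [3] construct a kernel estimator $m_n$ which converges to $m$ almost surely, uniformly on compact sets. For the prediction error $m_n(X_n)-m(X_n)$, they obtain only convergence in probability. They also report good numerical results for unit root and explosive models, which their theory does not cover. This suggests a question: among all these models, stable or not, which ones can be predicted with an error tending to 0 almost surely?

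The difficulty is that the chain keeps entering regions where there are few data. Uniform convergence on dilating sets (Duflo [4], Hilgert and Portier [7]) gives almost sure convergence of the *averaged* prediction error in stable models, but does not control these rare visits. For general ergodic Markov chains, almost sure prediction is impossible (Ryabko [12]; see Györfi et al [6]), but the counterexample relies on a very irregular regression function. Positive results are known for discrete processes with continuous conditional expectations (Morvai and Weiss [10]) and for certain Gaussian processes (Schäfer [13]). None of these results covers the question above.

We answer it by an integral test. The key quantity is the distance from $X_n$ to its own past. We show that if this distance tends to 0 with positive probability, then the chain is positive recurrent and its transition operator is compact. Thus stability, which is assumed in [3], and mixing, which is avoided there, both become conclusions. The test depends on the dynamics as well as on the noise: Gaussian errors give geometrically ergodic models on both sides of it.

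For independent real observations, related criteria govern the almost sure stability of extremes (Barndorff-Nielsen [1]), and Broniatowski et al [2] showed that such stability decides the consistency of a cross-validated density estimator. Our integral is the diagonal case of the similarity measure used for risk bounds by Pathak et al [11] and Trottner [14]. Similar integrals occur in the compactness criteria derived from Harnack inequalities (Wang [15]).

Section 1 contains the hypotheses, the predictor and the main results. Section 2 applies them to Gaussian noise. The proofs are in Section 3.

## 1. Notations, hypotheses and main results

### 1.1 Notations and hypotheses

**The model.** We fix any norm $\|\cdot\|$ on $\mathbb R^d$, with open balls $B(x,r)$, and write $|\cdot|_\infty$ for the maximum norm. Throughout the paper:

- $F$ and $\sigma$ are uniformly continuous, and $0<\inf\sigma\le\sup\sigma<\infty$;
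- the errors have the law of a variable $\varepsilon$ with a continuous positive density $g$;
- $X_0$ has an arbitrary law and is independent of the errors.

Following Kemperman [8], $\alpha_0$ is defined as the minimizer of the convex coercive function $\psi(\alpha)=\mathbb E[\|\varepsilon-\alpha\|-\|\varepsilon\|]$. It is unique. Indeed, two minimizers $\alpha\ne\alpha'$ would satisfy $\|u-\alpha\|+\|u-\alpha'\|=\|2u-\alpha-\alpha'\|$ for almost every $u$, hence for every $u$, and this is false at their midpoint.

A *predictor* is a sequence of measurable functions $\pi_n$ of $X_0,\dots,X_n$. It *succeeds* on the event $\{\pi_n-m(X_n)\to0\}$. We put

$$D_n=\min_{i<n}\|X_n-X_i\|.$$

The next two conditions are assumed only where stated.

**(I)** The chain has an invariant probability $\mu$, and $J(r)=\int\mu(B(x,r))^{-1}\mu(dx)$ is finite for every $r>0$.

**(R)** There are $c,\delta>0$ and $\kappa\ge1$ such that $g(v)\ge c\,g(u)^\kappa$ whenever $\|v-u\|\le\delta(1+\|u\|)$.

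Gaussian, Laplace and Student densities satisfy (R).

**The predictor.** For $h>0$, let $\mathcal Q_h$ be the partition into cubes $h(z+[0,1)^d)$, $z\in\mathbb Z^d$. For $Q\in\mathcal Q_h$, let $Q^+$ be the union of $Q$ and its $3^d-1$ neighbours. The $L_1$-median of a finite sample is chosen in a fixed measurable way, and is 0 for an empty sample.

1. *Candidates.* For $j\ge1$, let $m_n^{(j)}$ be the $L_1$-median of the $X_{i+1}$ such that $i<n$ and $X_i\in Q^+$, where $Q\in\mathcal Q_{2^{-j}}$ contains $X_n$.

2. *Delayed checks.* For $i\ge1$, take the first $i$ times $t\ge i$ at which $X_t\in B(X_i,1/i)$. Let $\tilde m_i$ be the $L_1$-median of the corresponding $X_{t+1}$, and let $\tau_i\le\infty$ be the time at which the last of them is observed.

3. *Selection.* For $\ell\ge1$, put $y_n^\ell=m_n^{(j)}$, where $j$ is the smallest minimizer of
$$c_n(j,\ell)=j+\#\{i:\ \tau_i\le n,\ \|m_i^{(j)}-\tilde m_i\|>2^{-\ell}\}.$$

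4. *Output.* Put $m_n^*=y_n^{\ell_n}$, where $\ell_n$ is the largest $\ell\le n$ such that $\|y_n^{s+1}-y_n^s\|\le2^{1-s}$ for all $1\le s<\ell$.

Step 3 is a form of identification by enumeration (Gold [5]), and step 4 follows Lepski's rule [9]. The construction uses no knowledge of $F$, $\sigma$ or $g$.

### 1.2 The distance to the past

**Theorem 1.1**

*(i) Under (I), $D_n\to0$ with probability 1 (w.p. 1).*

*(ii) If $\mathbb P(D_n\to0)>0$, the chain has an invariant probability $\mu$. Its transition operator is compact on $L^2(\mu)$ and has norm less than 1 on centered functions.*

*(iii) If $\mathbb P(D_n\to0)>0$ and (R) holds, then (I) holds.*

In case (ii), the model is stable in the sense of [3], and its stationary version is geometrically $\rho$-mixing.

### 1.3 Statistical prediction

**Theorem 1.2** *Under (I), $m_n^*-m(X_n)\to0$ w.p. 1.*

A converse must allow exceptions, since a predictor may happen to guess the model. We measure the exceptional set by a small random perturbation of $F$. Fix $\lambda>0$, a unit vector $v_0$ and independent symmetric signs $s_{j,z}$. With $\phi(x)=(1-|x|_\infty)_+$, put

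$$\xi(x)=\lambda\sum_{j\ge1}4^{-j}\sum_{z\in\mathbb Z^d}s_{j,z}\,\phi(2^jx-z)\,v_0 .$$

The supremum norm and the Lipschitz constant of $\xi$ are $O(\lambda)$, uniformly in the signs.

**Theorem 1.3** *Fix $F_0,\sigma,g$ and the law of $X_0$ as in Section 1.1. Let $(\pi_n)$ be any predictor, possibly depending on them and on $\lambda$. For almost every $\xi$, in the model $F=F_0+\xi$,*

$$\mathbb P\big((\pi_n)\text{ succeeds and }D_n\not\to0\big)=0.$$

Together, the three theorems give the answer to our question.

**Corollary 1.1** *In the setting of Theorem 1.3, the following holds for almost every $\xi$. If $(\pi_n)$ succeeds with positive probability in the model $F_0+\xi$, then this model is stable and its stationary version is $\rho$-mixing. If moreover (R) holds, the model satisfies (I), and $(m_n^*)$ succeeds in it w.p. 1.*

**Remark 1.1** If some exponential moment of $\|\varepsilon\|$ is infinite, Lemmas 3.2 and 3.3 below give $\mathbb P(D_n\to0)=0$ for all $F$ and $\sigma$. The robustness of the median does not remove this obstruction.

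A new predictor is needed in Theorem 1.2. The one in [3] gives weight only to indices $i\le n$ with $\|X_{i-1}-X_n\|\le i^{-a}$, and it is infinitely often left without data.

**Proposition 1.1** *For every $a>0$, w.p. 1, there are infinitely many $n$ such that $\|X_{i-1}-X_n\|>i^{-a}$ for all $1\le i\le n$.*

## 2. Models with Gaussian noise

**Proposition 2.1** *Let $\varepsilon$ be standard Gaussian.*

*(a) If $\|F(x)\|\le L\|x\|+b$ for some $L<1$ and $b>0$, then (I) holds.*

*(b) If $d=1$, $xF(x)\ge0$ for large $|x|$, and $(|x|-|F(x)|)/\log|x|\to\infty$ as $|x|\to\infty$, then (I) holds.*

*(c) If $\|F(x)\|\ge\|x\|-b\log(2+\|x\|)$ for some $b>0$, then (I) fails.*

The condition in (a) is the usual stability condition. It allows $F$ to be locally expanding or chaotic. Under it, [7] controls the average of the prediction errors, whereas Theorem 1.2 makes the errors themselves tend to 0.

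Parts (b) and (c) locate the boundary. On the line, take

$$F(x)=x-\operatorname{sign}(x)\log^\beta(1+|x|)+O(1),\qquad\beta>0.$$

All these models are geometrically ergodic, by the drift function $e^{|x|}$. If $\beta>1$, $(m_n^*)$ succeeds w.p. 1 in each of them. If $\beta\le1$, every predictor fails w.p. 1 for almost every perturbation of each of them.

The simulations of [3] include $F(x)=ax+10$ with $\sigma=1$. The values $a=0.8,\,0.9$ fall under (a), and $a=1,\,1.02$ under (c). This is compatible with the small errors reported there, which are divided by $|X_n|$.

## 3. Proofs

Let $P$ be the transition kernel and $p(x,y)=\sigma(x)^{-d}g((y-F(x))/\sigma(x))$ its density. By Scheffé's lemma, the law of $v+t\varepsilon$ tends to that of $\varepsilon$ in total variation as $(v,t)\to(0,1)$. Hence there is $\omega(h)$, tending to 0 with $h$, such that

$$|Pf(x)-Pf(z)|\le\omega(h)\quad\text{for }0\le f\le1,\ Q\in\mathcal Q_h,\ x,z\in Q^+.\tag{3.1}$$

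If an invariant probability $\mu$ exists, it has a positive density and the stationary law $\mathbb P_\mu$ is ergodic. Since $X_1$ also has a positive density, the law of $(X_n)_{n\ge1}$ is equivalent to $\mathbb P_\mu$. In particular, w.p. 1, every ball is visited infinitely often.

Let $T_A=\inf\{n\ge0:X_n\in A\}$. For a cube $Q$, put

$$V_n(Q)=\#\{i<n:X_i\in Q^+\},\qquad N_Q=V_{T_Q}(Q),\qquad\rho_Q=\frac{\mu(Q)}{\mu(Q^+)},$$

where $N_Q$ is defined for visited cubes only. We use the following intermediate condition.

**(W)** An invariant probability exists and, for every $h$, $\rho_Q\to0$ as $Q\in\mathcal Q_h$ goes to infinity.

Constants $c,C>0$ may depend on the model and on $h$, but not on $Q$. The theorems rest on six lemmas, which we state now and prove last.

**Lemma 3.1** *If $D_n\to0$, then for all $h$ and $k$, only finitely many visited $Q\in\mathcal Q_h$ have $N_Q<k$. Conversely, if this holds for $k=1$ and all $h$, then $D_n\to0$.*

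Deleting $X_0$ affects at most $3^d$ of the numbers $N_Q$. In particular, the event $\{D_n\to0\}$ is shift invariant.

**Lemma 3.2** *If $\mathbb P(D_n\to0)>0$, then (W) holds.*

**Lemma 3.3** *Under (W), $\|\varepsilon\|$ has exponential moments of all orders, $P$ is compact on $L^2(\mu)$, and its norm on centered functions is at most some $\theta\in(0,1)$.*

The last property gives $|\operatorname{Cov}_\mu(1_A(X_0),1_B(X_t))|\le\theta^t\sqrt{\mu(A)\mu(B)}$. Therefore, for finite sums,

$$\operatorname{Var}_\mu\sum_n1_{A_n}(X_n)\le C_\theta\sum_n\mu(A_n),\qquad C_\theta=\frac{1+\theta}{1-\theta}.\tag{3.2}$$

**Lemma 3.4** *Under (I), for every $h$, $\sum_{Q\in\mathcal Q_h}\rho_Q^{1/2}<\infty$ and, w.p. 1, $N_Q\ge\frac12\rho_Q^{-1/2}$ for all but finitely many $Q$.*

**Lemma 3.5** *Under (W) and (R), there is $k$ such that, for each small enough $h$, all but finitely many $Q\in\mathcal Q_h$ satisfy*

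$$\mathbb P_\mu(X_n\in Q,\ V_n(Q)\ge k)\le\mu(Q)/2\quad\text{whenever }n\mu(Q^+)\le1/8.$$

**Lemma 3.6** *For every $\eta>0$ there are $\Delta,c,C>0$ such that, for every $k$, the following holds with probability at least $1-Ce^{-ck}$. For all $u_1,\dots,u_k$ with $\|u_i-\varepsilon_i\|\le\Delta(1+\|\varepsilon_i\|)$, every $L_1$-median of $u_1,\dots,u_k$ lies in $B(\alpha_0,\eta)$.*

**Proof of Theorem 1.1** Part (i) follows from Lemmas 3.4 and 3.1, and part (ii) from Lemmas 3.2 and 3.3.

For (iii), (W) holds by Lemma 3.2. Shift invariance and ergodicity give $\mathbb P_\mu(D_n\to0)=1$. If the diameter of $Q^+$ is less than $r$, then $J(r)\le\sum_Q\rho_Q$. It is therefore enough to show that this sum is finite for all small $h$.

Suppose it is infinite for some $h$ to which Lemma 3.5 applies. Put $n_Q=\lfloor1/(8\mu(Q^+))\rfloor$, so that $\sum_Qn_Q\mu(Q)=\infty$. We can choose infinitely many disjoint finite families $\mathcal A$ of cubes, avoiding the exceptions of Lemma 3.5, with $s=\sum_{Q\in\mathcal A}n_Q\mu(Q)\ge1$. For one such family, put

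$$Z=\sum_{Q\in\mathcal A}\sum_{n<n_Q}1_Q(X_n),\qquad Z'=\sum_{Q\in\mathcal A}\sum_{n<n_Q}1_Q(X_n)1_{\{V_n(Q)<k\}}.$$

Lemma 3.5 gives $\mathbb E_\mu Z'\ge s/2$. Since the cubes are disjoint, (3.2) gives $\mathbb E_\mu Z'^2\le\mathbb E_\mu Z^2\le(1+C_\theta)s^2$. By the Cauchy-Schwarz inequality,

$$\mathbb P_\mu(N_Q<k\text{ for some }Q\in\mathcal A)\ge\mathbb P_\mu(Z'>0)\ge\frac1{4(1+C_\theta)}.$$

By Fatou's lemma, with positive probability this event occurs for infinitely many of the families. This contradicts Lemma 3.1. □

**Proof of Theorem 1.2** Fix $\eta>0$, and call a $k$-tuple of errors *typical* if it has the property in Lemma 3.6. By uniform continuity, there is $r>0$ such that $\|X_i-x\|\le r$ implies

$$\Big\|\frac{X_{i+1}-F(x)}{\sigma(x)}-\varepsilon_{i+1}\Big\|\le\Delta(1+\|\varepsilon_{i+1}\|).$$

The set of $L_1$-medians is equivariant under translations and dilations. So an $L_1$-median of such $X_{i+1}$ is within $\eta\sup\sigma$ of $m(x)$ whenever the corresponding errors are typical. Recall also that the errors following a strictly increasing sequence of finite stopping times are independent copies of $\varepsilon$.

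The errors used by $\tilde m_i$ are thus atypical with probability at most $Ce^{-ci}$. By the Borel-Cantelli lemma, and since $\eta$ is arbitrary, w.p. 1 all $\tau_i$ are finite and

$$\tilde m_i-m(X_i)\to0.\tag{3.3}$$

Now take $h=2^{-j}$ so small that $Q^+$ has diameter at most $r$. Call $(Q,k)$ atypical if the errors following the first $k$ visits to $Q^+$ are atypical. By Lemma 3.4,

$$\sum_Q\ \sum_{k\ge\rho_Q^{-1/2}/2}e^{-ck}\le C\sum_Q\rho_Q^{1/2}<\infty.$$

Hence, w.p. 1, only finitely many pairs with $k\ge\frac12\rho_Q^{-1/2}$ are atypical.

At time $n$, $m_n^{(j)}$ uses the pair $(Q,V_n(Q))$, where $X_n\in Q$. Different times use different pairs, and $V_n(Q)\ge N_Q$. By Lemma 3.4, only finitely many times use a pair with $k<\frac12\rho_Q^{-1/2}$. Therefore, w.p. 1,

$$\limsup_n\|m_n^{(j)}-m(X_n)\|\le\eta\sup\sigma.\tag{3.4}$$

The rest of the argument is deterministic. Fix $\ell$. The integers $c_n(j,\ell)\ge j$ increase to limits $c_\infty(j,\ell)$, and $c^*=\min_jc_\infty(j,\ell)$ is finite by (3.3) and (3.4). Only indices $j\le c^*$ can be selected. So the selected index is eventually constant, equal to the smallest minimizer of $c_\infty(\cdot,\ell)$. This index fails only finitely many checks, and (3.3) gives

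$$\limsup_n\|y_n^\ell-m(X_n)\|\le2^{-\ell}.$$

It follows that $\limsup_n\|y_n^{s+1}-y_n^s\|<2^{1-s}$ for each $s$, so $\ell_n\to\infty$. When $\ell_n\ge\ell$, we have $\|m_n^*-y_n^\ell\|\le2^{2-\ell}$. Thus $\limsup_n\|m_n^*-m(X_n)\|\le5\cdot2^{-\ell}$ for every $\ell$. □

**Proof of Theorem 1.3** As in [12] and [6], we use the fact that the data say nothing about a region which has not been visited. We work under the joint law of the signs and the chain, with the filtration $\mathcal G_n$ generated by $X_0,\dots,X_n$ and $\xi(X_0),\dots,\xi(X_{n-1})$.

Fix $r>0$, and choose $j$ such that the support of $\phi(2^j\,\cdot)$ has diameter less than $r$. Let $z_n$ be a point of $\mathbb Z^d$ obtained by rounding the coordinates of $2^jX_n$. On $\{D_n\ge r,\ z_n=z\}$,

$$\phi(2^jX_n-z)\ge1/2,\qquad\phi(2^jX_i-z)=0\quad\text{for }i<n.$$

On this event, reverse the sign $s_{j,z}$ and keep $X_0,\dots,X_n$ fixed. This leaves the likelihood $\prod_{i<n}p(X_i,X_{i+1})$ unchanged, so it preserves the joint law of the signs and $X_0,\dots,X_n$. It also leaves $\pi_n$ and the generators of $\mathcal G_n$ unchanged. However, it moves $m(X_n)$ by at least $\lambda4^{-j}$.

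Consequently, the event $E_n=\{\|\pi_n-m(X_n)\|\ge\lambda4^{-j}/2\}$, which belongs to $\mathcal G_{n+1}$, satisfies

$$\mathbb P(E_n\mid\mathcal G_n)\ge\tfrac12\,1_{\{D_n\ge r\}}.$$

By the conditional Borel-Cantelli lemma, $E_n$ occurs infinitely often almost surely on $\{D_n\ge r\text{ infinitely often}\}$. Let $r$ run through the positive rationals and apply Fubini's theorem. □

**Proof of Proposition 1.1** Let $E$ be the event that, for all large $n$, some $i\le n$ has $\|X_{i-1}-X_n\|\le i^{-a}$. Suppose $\mathbb P(E)>0$.

If $D_n\ge r$, such an index satisfies $i^{-a}\ge r$. On $E$, the points $X_n$ with $D_n\ge r$ therefore form a bounded set. They are $r$-separated, hence finitely many. So $D_n\to0$ on $E$, and (3.2) applies.

For $k\ge5$, choose $t_k$ with $\mu(\|x\|>t_k)=k^22^{-k}$. Under $\mathbb P_\mu$, (3.2) shows that $\|X_n\|$ exceeds $t_k$ before time $2^k$ with probability $1-O(k^{-2})$. By Markov's inequality, it does so at most $k^4$ times before time $2^{k+1}$, with probability $1-O(k^{-2})$. Thus, w.p. 1, $(\|X_n\|)$ eventually has at most $k^4$ records in $[2^k,2^{k+1})$. The sum of $n^{-a}$ over record times $n\ge1$ is then finite w.p. 1, for any initial law.

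Put $R_n=\max_{i\le n}(\|X_{i-1}\|+i^{-a})$. On $E$, for large $n$, we have $\|X_n\|\le R_n$, so $R_{n+1}-R_n\le(n+1)^{-a}$. Moreover, $R_{n+1}=R_n$ unless $n$ is a record time. Hence the trajectory is bounded on $E$. This is impossible, since it visits every ball. □

**Proof of Proposition 2.1** (a) We may assume $L>0$. Starting from 0, $\|X_n\|\le\sum_{j<n}L^j(b+\|\varepsilon_{n-j}\|\sup\sigma)$. By Jensen's inequality, $\mathbb E\exp(c\|X_n\|^2)$ is bounded for some $c>0$. The Krylov-Bogoliubov argument then gives an invariant probability with $\int\exp(c\|x\|^2)\mu(dx)<\infty$. We work under $\mathbb P_\mu$.

Fix $h$, and let $R=\inf_{x\in Q}\|x\|\to\infty$. One step from the unit ball gives $\mu(Q)\ge e^{-CR^2}$. We can therefore fix $k$ such that

$$\mathbb P_\mu(\|X_0\|>L^{-k}R/2)=o(\mu(Q)).$$

Put $t_j=R^{1/3^j}$. If $\|X_0\|\le L^{-k}R/2$ and $|\varepsilon_j|_\infty\le t_j$ for $1\le j\le k$, then $\|X_k\|<R$ for large $R$. So, up to probability $o(\mu(Q))$, the event $\{X_k\in Q\}$ is covered by the events

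$$E_j=\{X_k\in Q,\ |\varepsilon_j|_\infty>t_j,\ |\varepsilon_{j+1}|_\infty\le t_{j+1}\},\quad1\le j\le k,$$

where the last condition is omitted for $j=k$.

Split $E_j$ into $2d$ parts, according to the largest coordinate of $\varepsilon_j$ in absolute value and its sign. On each part, translate $X_j$ by $h$ along that axis, against that sign, and keep the other $X_i$ fixed. In the density of the path, $p(X_{j-1},X_j)$ is multiplied by at least $e^{ct_j}$. If $j<k$, the new residual at time $j+1$ is $O(t_{j+1})$, so $p(X_j,X_{j+1})$ is multiplied by at least $e^{-Ct_{j+1}^2}$. The other factors do not change.

The new path ends in $Q^+$, and $t_j=t_{j+1}^3$. Hence $\mathbb P_\mu(E_j)\le2d\,e^{-ct_j/2}\mu(Q^+)$. Thus $\rho_Q\le Ce^{-ct_k/2}$, which is summable in $Q$. As $h$ is arbitrary, (I) holds.

(b) We have $\int e^{|y|}P(x,dy)\le\frac12e^{|x|}+C$, so there is an invariant probability with $\int e^{|x|}\mu(dx)<\infty$. Fix $h$. Put $f_s(x)=e^{x-s}1_{\{x\ge s\}}$, $\Phi(s)=\mathbb E_\mu f_s(X_1)$ and $U=X_1-F(X_0)$.

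Choose $A$ such that, for large $s$ and all $u>A\log s$, the density of $U$ given $X_0$ at $u$ is at most $s^{-2}$ times its value at $u-h$. The event $\{U>A\log s\}$ then contributes at most $s^{-2}\Phi(s-h)$ to $\Phi(s)$.

If $U\le A\log s$ and $X_1\ge s$, then $F(X_0)\ge s/2$ for large $s$. The hypotheses give $X_0\ge s/2$ and $X_0-F(X_0)\ge A\log s+1$, so $X_1\le X_0-1$. This event contributes at most $\Phi(s+1)\le\Phi(s)/e$. Therefore

$$\Phi(s)\le2s^{-2}\Phi(s-h)\le2e^hs^{-2}\big(\mu([s-h,s))+\Phi(s)\big).$$

For $Q=[s,s+h)$ we have $\mu(Q)\le\Phi(s)$, so $\rho_Q=O(s^{-2})$. The negative half-line is treated in the same way, and (I) follows.

(c) Suppose (I) holds. Let $O_j$ be the complement of $[-jh,jh)^d$, and let $s_j$ be the sum of the $\rho_Q$ over $Q\subset O_j\setminus O_{j+1}$. By Lemma 3.4, $\sum_js_j<\infty$. For large $j$,

$$\mu(O_{j+1})\le3^d\sup_{Q\subset O_{j+1}}\rho_Q\ \mu(O_j)\le\mu(O_j)/2.\tag{3.5}$$

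Hence $\mu(O_j)\le2\mu(O_j\setminus O_{j+1})\le2s_j\mu(O_{j-1})$. For $j_0$ large, the arithmetic-geometric mean inequality gives $\mu(O_{j_0+j})\le j^{-j}$ for all $j\ge1$. Since $h$ is arbitrary, $G(t)=-\log\mu(\|x\|\ge t)$ satisfies $G(t)/(t\log t)\to\infty$.

On the other hand, for large $t$, $\|x\|\ge t$ implies $\|F(x)\|\ge t-b\log(2+t)$. An error of size $O(\log t)$ in the direction of $F(x)$ then gives $P(x,\{\|y\|\ge t+\log t\})\ge e^{-C\log^2t}$. By invariance, $G(t+\log t)\le G(t)+C\log^2t$. Iterating along $t_{i+1}=t_i+\log t_i$ gives $G(t_i)=O(t_i\log t_i)$, a contradiction. □

It remains to prove the lemmas.

**Proof of Lemma 3.1** Choose $r$ such that $B(x,kr)\subset Q^+$ for $x\in Q$, and $n_0$ such that $D_n<r$ for $n>n_0$. For all but finitely many $Q$, the set $Q^+$ contains none of $X_0,\dots,X_{n_0}$. If such a cube is visited, start from $X_{T_Q}$ and move $k$ times to a nearest earlier observation. All these observations lie in $Q^+$, so $N_Q\ge k$.

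Conversely, if $N_Q\ge1$ for all but finitely many visited cubes, then $\limsup_nD_n$ is at most the diameter of $Q^+$. Let $h\to0$. □

**Proof of Lemma 3.2** Put $q=\mathbb P(D_n\to0)$ and $\eta=q/(4\cdot3^d)$. Take any $h$ with $\omega(h)\le\eta$. For $x\in Q^+$, let $a_Q(x)$ be the probability, starting from $x$, that the chain returns to $Q^+$ and that its first return is in $Q$. Call $Q$ *exposed* if $a_Q\ge\eta$ on $Q^+$. If $Q$ is not exposed, (3.1) gives $a_Q\le2\eta$ on $Q^+$.

We first show that, almost surely on $\{D_n\to0\}$,

$$T_{Q^+}<\infty\ \text{ for only finitely many exposed cubes.}\tag{3.6}$$

Let $E_n$ be the event that some visited cube has $T_{Q^+}\ge n$ and $N_Q\le1$. If $T_{Q^+}=t\ge n$ for an exposed cube, then $\mathbb P(E_n\mid X_0,\dots,X_t)\ge\eta$. When (3.6) fails, there are infinitely many such $t$. By Lévy's zero-one law, every $E_n$ then occurs, almost surely. By Lemma 3.1, this excludes $D_n\to0$, which proves (3.6).

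By (3.6) and Lemma 3.1, there is a finite union $K$ of cubes such that the following event $H$ has probability at least $3q/4$: every visited cube outside $K$ is not exposed and has $N_Q\ge1$. On $H$, each visit to a cube $Q$ outside $K$ is the first return to $Q^+$ after some earlier visit to $Q^+$. Therefore

$$n1_H\le\sum_{i<n}1_K(X_i)+\sum_{i<n}\ \sum_{Q\text{ not exposed}}1_{\{X_i\in Q^+,\ \text{the next visit to }Q^+\text{ is in }Q\}}.$$

Each point belongs to $3^d$ sets $Q^+$, so the double sum has expectation at most $2\eta3^dn=qn/2$. It follows that

$$\frac1n\sum_{i<n}\mathbb P(X_i\in K)\ge q/4.$$

A vague limit point $\nu$ of the averaged laws of the $X_i$ is thus nonzero. The Feller property gives $\nu P\le\nu$, and equality holds because the total masses agree. Normalizing $\nu$ gives an invariant probability $\mu$.

Every cube is now visited w.p. 1, so (3.6) shows that only finitely many cubes are exposed. In the two-sided stationary chain, decomposing $\{X_0\in Q\}$ according to the last earlier visit to $Q^+$ gives $\mu(Q)=\int_{Q^+}a_Q\,d\mu$. Hence $\rho_Q\le2\eta\le3^{-d}/2$ for every cube which is not exposed. If $A$ is a union of such cubes, then

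$$\mu(A)\le\tfrac12\,\mu\Big(\bigcup_{Q\subset A}Q^+\Big).$$

Finally, fix any $h_0$ and take $h=h_0/l$ with $l$ a large integer. Enlarging $Q_0\in\mathcal Q_{h_0}$ in this way $l$ times produces $Q_0^+$. So $\rho_{Q_0}\le2^{-l}$ for all but finitely many $Q_0$, which is (W). □

**Proof of Lemma 3.3** Inequality (3.5) uses only (W), and it holds for every $h$. So $\mu$ has exponential moments of all orders. By invariance, so does $P(x,\cdot)$ for some $x$, and hence so does $\|\varepsilon\|$.

Define $Mf(x)=\mu(Q^+)^{-1}\int_{Q^+}f\,d\mu$ for $x\in Q\in\mathcal Q_h$. If $K$ is a finite union of cubes, $1_KM$ has finite rank, and Jensen's inequality gives

$$\int_{K^c}(Mf)^2d\mu\le\sum_{Q\not\subset K}\rho_Q\int_{Q^+}f^2d\mu\le3^d\sup_{Q\not\subset K}\rho_Q\int f^2d\mu.$$

By (W), $M$ is compact. For bounded $f$ and $x,z\in Q^+$, the Cauchy-Schwarz inequality for the measure $|p(x,y)-p(z,y)|\,dy$ gives

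$$|Pf(x)-Pf(z)|^2\le2\omega(h)\big(P(f^2)(x)+P(f^2)(z)\big).$$

Averaging in $z$ and integrating in $x$, we obtain

$$\int(Pf-MPf)^2d\mu\le2(1+3^d)\,\omega(h)\int f^2d\mu.$$

Letting $h\to0$ shows that $P$ is a norm limit of compact operators, so it is compact.

Its norm on centered functions is therefore attained at some $f\ne0$. If this norm were 1, then $(Pf)^2=P(f^2)$ almost everywhere. Since $p>0$, $f$ would be constant, which is impossible. □

**Proof of Lemma 3.4** Let $Q^\circ$ be the half-open cube of side $2h$ concentric with $Q$, and choose $r$ with $B(0,r)\subset(-h/2,h/2)^d$. Then $B(x,r)\subset Q^\circ$ for $x\in Q$, and $B(x,r)\subset Q^+$ for $x\in Q^\circ$. Hence

$$2\sum_Q\rho_Q^{1/2}\le\sum_Q\frac{\mu(Q)}{\mu(Q^\circ)}+\sum_Q\frac{\mu(Q^\circ)}{\mu(Q^+)}\le(1+2^d)J(r).$$

In particular, (W) and (3.2) hold.

Put $t=\lceil(\mu(Q)\mu(Q^+))^{-1/2}\rceil$. Then $\mathbb P_\mu(T_Q<t)\le t\mu(Q)\le2\rho_Q^{1/2}$, while $\mathbb E_\mu V_t(Q)\ge\rho_Q^{-1/2}$. By (3.2) and Chebyshev's inequality,

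$$\mathbb P_\mu\big(N_Q<\tfrac12\rho_Q^{-1/2}\big)\le(2+4C_\theta)\rho_Q^{1/2}.$$

The Borel-Cantelli lemma proves the claim under $\mathbb P_\mu$. The claim is not affected by deleting $X_0$, so it holds for every initial law. □

**Proof of Lemma 3.5** We must rule out that the chain usually creeps into $Q$ through many closely spaced visits to $Q^+$. We use a Harnack inequality with a power, in the spirit of [15].

By (R) and uniform continuity, for $h$ small,

$$p(z,y')\ge c\,p(x,y)^\kappa\quad\text{if }|x-z|_\infty\le3h\text{ and }|y-y'|_\infty\le3h.\tag{3.7}$$

In particular, $P(w,Q)\ge cP(w,Q^+)^\kappa$ for all $w$. By Jensen's inequality, $P^t(z,Q)\ge cP^t(z,Q^+)^\kappa$ for all $z$ and $t\ge1$.

Next, let $x,z\in Q^+$ and $0\le f\le1$. By (3.7) and Hölder's inequality,

$$Pf(x)\le C\int\big(f(y)p(z,y)\big)^{1/(2\kappa)}p(x,y)^{1/2}dy\le C\,(Pf(z))^{1/(2\kappa)}.$$

Here we used $\int g^{\kappa/(2\kappa-1)}<\infty$, which follows from the exponential moments in Lemma 3.3.

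Taking $f=P^{t-1}1_{Q^+}$, we get $P^t(x,Q^+)^{2\kappa^2}\le CP^t(z,Q)$. Average over $z\in Q^+$ with respect to $\mu$. By invariance,

$$\sup_{t\ge1}\ \sup_{x\in Q^+}P^t(x,Q^+)\le C\rho_Q^{1/(2\kappa^2)}.\tag{3.8}$$

Fix an integer $k>2\kappa^2$ and put $l=\lceil\log\rho_Q/\log\theta\rceil$, so that $\theta^l\le\rho_Q$. If $V_n(Q)\ge k$, then $Q^+$ is visited either before time $n-l$, or $k$ times in $[n-l,n)$.

For the first case, the covariance bound gives

$$\sum_{i<n-l}\mathbb P_\mu(X_i\in Q^+,X_n\in Q)\le\mu(Q)\Big(\frac18+\frac{\rho_Q^{1/2}}{1-\theta}\Big).$$

In the second case, if $X_n\in Q$, some visit in $[n-l,n)$ is followed by $k$ returns to $Q^+$, each within $l$ steps. By (3.8) and the strong Markov property, this has probability at most

$$l\,\mu(Q^+)\big(Cl\rho_Q^{1/(2\kappa^2)}\big)^k=\mu(Q)\,C^kl^{k+1}\rho_Q^{k/(2\kappa^2)-1}.$$

Since $\rho_Q\to0$ and $l=O(\log(1/\rho_Q))$, the two bounds add up to at most $\mu(Q)/2$ for all but finitely many $Q$. □

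**Proof of Lemma 3.6** For $\alpha$ on the sphere $\|\alpha-\alpha_0\|=\eta$, put $\chi_\alpha(u)=\|u-\alpha\|-\|u-\alpha_0\|$. This function is bounded by $\eta$, 1-Lipschitz in $\alpha$ and 2-Lipschitz in $u$. By compactness and the uniqueness of $\alpha_0$, there is $\zeta>0$ such that $\mathbb E\chi_\alpha(\varepsilon)\ge4\zeta$ on the sphere.

Put $w(u)=2\min(\eta,\Delta(1+\|u\|))$, and choose $\Delta$ so that $\mathbb Ew(\varepsilon)\le\zeta$. Apply Hoeffding's inequality at the points of a finite $\zeta$-net of the sphere. With probability at least $1-Ce^{-ck}$, the average of $\chi_\alpha(\varepsilon_i)-w(\varepsilon_i)$ over $i\le k$ is at least $2\zeta$ on the net, hence at least $\zeta$ on the whole sphere.

For any admissible $u_1,\dots,u_k$, we have $\chi_\alpha(u_i)\ge\chi_\alpha(\varepsilon_i)-w(\varepsilon_i)$. The convex function $\alpha\mapsto\sum_i\|u_i-\alpha\|$ is then strictly larger on the sphere than at $\alpha_0$, so all its minimizers lie inside. □
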